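# Equivalence of Closed-Loop Confidentiality and Circular Security for LWE-Based Encrypted Control Systems with Polynomial Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study examines whether control systems encrypted with the symmetric-key Learning-with-Errors (LWE) scheme hide their signals from a server that sees only ciphertexts and key updates, when decryption errors are fed back through the plant. For polynomial moduli, and up to polynomial changes in modulus and noise, three statements are proved equivalent: LWE is circular secure; every efficiently simulable control system is confidential over every polynomial horizon; and the key of one scalar system with a state-dependent quantization gain cannot be recovered. The equivalence holds for static keys and for the dynamic keys of Park and Kogiso. A modified key update makes state feedback confidential under LWE alone.

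## 1. Introduction

Cyber-physical systems increasingly delegate control computations to remote servers. Encrypted control uses homomorphic encryption so that a server can perform these computations without learning the signals [1]. Schemes based on the Learning with Errors (LWE) problem [2, 3] are the usual choice when resistance to quantum attacks is required.

LWE ciphertexts contain noise, and many designs let this noise reach the plant. In [4], it was treated as a perturbation, which allows a dynamic controller to operate for an infinite horizon. In [5], Park and Kogiso introduced an LWE scheme whose key changes at every step. In [6], they showed that a quantization gain proportional to $1/\|x(k)\|$ gives asymptotic stability without overflow, despite the noise.

The effect of this noise on confidentiality is less well understood. In [7], security of encrypted controllers was derived from chosen-plaintext security, assuming exact decryption and with no plant in the loop. In [8], approximate decryptions were shown to reveal the key to an adversary who observes them, and in [9] re-keying was scheduled against that leakage. However, a difficulty remains even if no decrypted value is observed. The decryption error depends on the key and moves the plant, so the next plaintext depends on the key as well. Chosen-plaintext security does not cover such key-dependent messages [10].

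LWE is known to tolerate messages that are affine in the key [11]. Security for encryptions of the key's bits is called circular security. It is the additional assumption behind lattice-based fully homomorphic encryption of unlimited depth [12], and no reduction of it to LWE is known [13].

This study identifies the assumption on which the confidentiality of LWE-based control systems rests. The main observation is that the state-dependent gain makes each plaintext a nonlinear function of the previous decryption error. In a scalar system, suitable weighted sums of the transmitted ciphertexts encrypt products of secret noise entries. From these sums, a passive server can construct a bootstrapping key, although it was never given one.

Three results are obtained, all asymptotic and for polynomial moduli.

(i) If the key of one scalar system designed according to [6] cannot be recovered by the server, then LWE is circular secure with polynomially related parameters. Deriving the security of this system from LWE would therefore solve the circular security problem.

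(ii) Conversely, circular security implies ciphertext-only confidentiality for every efficiently simulable plant, encoder, and controller. The algorithms are unchanged, and the noise increases by a polynomial factor that does not depend on the horizon.

(iii) For state feedback, a key update that is hidden from the server and renews the noise gives confidentiality under LWE alone.

Result (i) is the main contribution. Result (ii) builds on the observation in [14] that circular security and circuit privacy together give security for key-dependent messages.

## 2. Preliminaries

### 2.1 Notations

The integers modulo $q$ are denoted by $\mathbb Z_q$. The absolute value of a residue is that of its representative in $(-q/2,q/2]$. We write $\lceil\cdot\rfloor$ for rounding, $\log$ for $\log_2$, and $\mathrm i$ for the imaginary unit. The distribution on $\mathbb Z$ with weights proportional to $e^{-v^2/2\sigma^2}$ is $\mathcal D(\sigma)$. A sample exceeds $\sigma\varkappa$ in absolute value with probability at most $2e^{-\varkappa^2/2}$.

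The key dimension $n$ is the security parameter, and estimates are meant for sufficiently large $n$. *Efficient* means probabilistic polynomial time. A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every inverse polynomial. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Two distributions are *close* if their total variation distance is negligible.

### 2.2 Dynamic-Key LWE Encryption Scheme

We use the scheme of [5, 6] with radix 2 and plaintext modulus $t=q$, as in the example of [6]. For positive integers $\alpha$ and $\beta$, the scheme *at* $(\alpha,\beta)$ has
$$d=\lceil\alpha\log n\rceil,\qquad q=2^d,\qquad m=(n+1)d,\qquad \sigma=n^\beta .$$
Let $G=[I\ \,2I\ \cdots\ 2^{d-1}I]\in\mathbb Z^{(n+1)\times m}$. The vector $G^{-1}(c)\in\{0,1\}^m$ lists the binary digits of the entries of $c$, taken in $[0,q)$, so that $GG^{-1}(c)=c$.

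- The key $\mathsf{sk}\in\mathbb Z_q^n$ is uniform, and $\tau=(1,\mathsf{sk})$.
- The *phase* of $c=(b,a)\in\mathbb Z_q^{n+1}$ is $\varphi(c)=\tau^\top c$. Decryption returns the phase.
- $\mathsf{Enc}_v(\mu)$ has uniform $a$ and phase $\mu+\omega$, where $\omega\sim\mathcal D(\sigma)$.
- $\mathsf{Enc}_G(\mu)=\mu G+Z$. The columns of $Z=\left[\begin{smallmatrix}B\\A\end{smallmatrix}\right]$ are independent samples of $\mathsf{Enc}_v(0)$, and $E=\tau^\top Z$ is their noise row.

For $C=\mathsf{Enc}_G(\mu)$, the product $C\otimes c=CG^{-1}(c)$ satisfies
$$\varphi(C\otimes c)=\mu\varphi(c)+EG^{-1}(c).\tag{1}$$
The shift
$$(b,a)\mapsto(b-\zeta^\top a,\ a)\tag{2}$$
converts a ciphertext under $\mathsf{sk}$ into one with the same phase under $\mathsf{sk}+\zeta$.

The key is updated by $\mathsf{sk}(k+1)=\mathsf{sk}(k)+s(k)$. The server applies (2) with $\zeta=s(k)$ to the columns of $Z$, so $E$ never changes. The vectors $s(k)$ are known to the server. We allow any efficiently sampleable sequence that is independent of all other randomness. This includes the uniform updates of [6] and the static key $s(k)=0$.

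### 2.3 Security Assumptions

A distribution is *pseudorandom* if no efficient algorithm distinguishes it from the uniform one with non-negligible advantage. Let $\mathsf b_1,\dots,\mathsf b_{nd}$ be the binary digits of $\mathsf{sk}$.

**Definition 1.** The following properties refer to a given $(\alpha,\beta)$.

- *LWE* holds if polynomially many samples of $\mathsf{Enc}_v(0)$ are pseudorandom.
- *Circular security* holds if $(\mathsf{Enc}_G(\mathsf b_1),\dots,\mathsf{Enc}_G(\mathsf b_{nd}),\mathsf{Enc}_G(0))$ is pseudorandom.
- *Key-dependent message (KDM) security* holds if two oracles are indistinguishable to efficient algorithms. On a Boolean circuit $\Gamma:\mathbb Z_q^n\to\mathbb Z_q$, the first returns $\mathsf{Enc}_v(\Gamma(\mathsf{sk}))$, and the second returns a uniform vector.

## 3. Problem Description

This section specifies the control systems and the security properties under consideration.

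### 3.1 Encrypted Control Systems

The *plant side* consists of the plant, its disturbances, the encoder, and the decoder. At each step it outputs a publicly fixed number of plaintexts. They are encrypted under the current key by $\mathsf{Enc}_v$ or $\mathsf{Enc}_G$, in a fixed pattern, and sent to the server. The server returns vector ciphertexts, and the plant side receives their phases. The plant side has no other access to the keys or to the encryption randomness.

A system is *admissible* if its plant side is an efficient algorithm. This permits nonlinear plants, dynamic controllers, re-encryption, adaptive gains, and overflow. A modulus $t<q$ is covered by including the scaling and rounding in the plant side.

In particular, the state-feedback controller of [6] is
$$c_u(k)=\sum_{j=1}^{n_p}C_{F_j}(k)\otimes c_{x_j}(k),\qquad u(k)=\frac{\varphi(c_u(k))}{\gamma_0\gamma_1(k)},\tag{3}$$
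where $C_{F_j}(0)=\mathsf{Enc}_G(\check F_j)$, $\check F_j=\lceil\gamma_0F_j\rfloor$, and $c_{x_j}(k)=\mathsf{Enc}_v(\lceil\gamma_1(k)x_j(k)\rfloor)$. In [6], the server stores $A$ to perform the update. It therefore knows $\check F$ and $Z$, and what remains to be protected is the signals.

### 3.2 Scalar Test System

Fix rational numbers $\lambda>1$ and $\gamma_0>0$ such that $f=\lambda\gamma_0$ is an integer with $f\ge2$. Let $h=\lfloor\sqrt q\rfloor$ and $h'=h+\frac1{2f}$. The *test system* is (3) applied to
$$x(k+1)=\lambda x(k)+u(k),\qquad x(0)=1,\qquad F=-\lambda,\qquad\gamma_1(k)=\frac{h'}{|x(k)|}.\tag{4}$$

Write $y(k)=\operatorname{sgn}x(k)$ and $r(k)=G^{-1}(c_x(k))$. The phase of $c_x(k)$ is $hy(k)+\omega(k)$. By (1), the decryption error is $e(k)=-f\omega(k)+Er(k)$. In the absence of overflow,
$$x(k+1)=\frac{e(k)+y(k)/2}{\gamma_0h'}\,|x(k)|,\qquad y(k+1)=\operatorname{sgn}\big(e(k)+y(k)/2\big).\tag{5}$$
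An overflow would add a multiple of $q$ to $e(k)$, so the state is never zero. The state is rational with polynomial bit length, so the system is admissible.

Let $\alpha\ge2\beta+6$. While all noise samples are bounded by $n\sigma$, no overflow occurs and $|x(k+1)|\le|x(k)|/2$. For $\gamma_0>2$, the gains satisfy the reliability conditions of [6, Theorem 1].

### 3.3 Problem Statement

**Definition 2.** A system is *confidential* if no efficient server, even one that deviates from the protocol, can distinguish the real interaction from one in which all ciphertexts it receives are independent and uniform. It *resists key recovery* if no efficient server that follows the protocol outputs $\mathsf{sk}(0)$ with non-negligible probability.

In both cases the server observes no physical signal, and it may run the system for any polynomial number of steps. The server is assumed honest in [6], so these requirements go beyond those of that study.

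**Problem 1.** Find the cryptographic assumption that is necessary and sufficient for admissible systems to be confidential.

## 4. Error Correlation Analysis

This section shows that the signs in (5) determine the entries of $E$ and their pairwise products through linear statistics.

The first-order correlations of a threshold function are its Chow parameters [15]. Here they, and their second-order analogues, are only approximately proportional to the desired quantities, whereas arbitrary inverse-polynomial accuracy will be needed. We reach this accuracy by using a constant number of auxiliary digits to cancel the higher-order terms.

For $T\subset\{1,\dots,m\}$, let $\chi_T(r)=\prod_{l\in T}(2r_l-1)$. Put $T_j=\{2n+1,\dots,2n+j\}$, with $T_0=\emptyset$. Let $\mathcal H_k$ consist of $E$, the keys of all steps, and the ciphertexts $c_x$ before step $k$. It determines $y(k)$.

**Lemma 1.** *Consider the test system at $(\alpha,\beta)$, $\alpha\ge2\beta+6$, over a polynomial horizon. There is an event $\mathcal G$ of probability at least $1/2$, determined by $E$ and the keys, on which $\|E\|_\infty\le\sigma\log n$ and the following holds.*

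*Fix an integer $p\ge1$, and put $L=3(p+2\beta+1)$ and $p'=(\beta+1)(L+2)+1$. For $\ell=1,2$, there are numbers $\kappa_{\ell,0},\dots,\kappa_{\ell,L}\in n^{-p-1}\mathbb Z$, determined by $E$, with $\sum_j|\kappa_{\ell,j}|\le n^{p'}$. For every $S\subset\{1,\dots,2n\}$ of size $\ell$ and every step $k$, the function $g_S=\chi_S\sum_j\kappa_{\ell,j}\chi_{T_j}$ satisfies*
$$\Big|\mathbb E\big[g_S(r(k))\,y(k+1)\mid\mathcal H_k\big]-\prod_{l\in S}E_l\Big|\le n^{-p}.\tag{6}$$

*Proof.* **Step 1: the event.** Put $\rho=\|E\|/2$, $\bar E=\frac12\sum_lE_l$, and $\theta_0=n^{-1/4}/\sigma$. First require
$$\|E\|_\infty\le\sigma\log n,\qquad\tfrac14\sigma\sqrt m\le\rho\le\sigma\sqrt m,\qquad|\bar E|\le\sigma\sqrt m,$$
and $E_l\ne0$ for $2n<l\le2n+\log n$. By Gaussian tails and Chebyshev's inequality, these conditions hold with probability at least $3/4-o(1)$.

Next require, for every $T$ with $|T|\le\log n$ and every step $k$,
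$$\int_{\theta_0\le|\theta|\le\pi}\ \prod_{l\notin T}\Big|\cos\frac{\theta E_l}2\Big|\,d\theta\le e^{-n^{1/3}},\tag{7}$$
$$\sum_{\nu=1}^{q-1}\int_{-\pi}^{\pi}\prod_{l\notin T}\Big|\cos\Big(\frac{\theta E_l}2+\frac{\pi\nu(\tau(k)^\top G)_l}q\Big)\Big|\,d\theta\le e^{-n^{1/3}}.\tag{8}$$

Let $\psi$ be the characteristic function of $\mathcal D(\sigma)$. Poisson summation gives $\psi(\theta)\le e^{-\sigma^2\theta^2/2}+\mathrm{negl}$ on $[-\pi,\pi]$. Each factor in (7) thus has mean at most $\sqrt{(1+\psi(\theta))/2}\le\exp(-n^{-1/2}/16)$. By independence, the integral has mean at most $2\pi e^{-\sqrt n/16}$.

For (8), fix $E$, $\theta$, and $\nu$. Choose $0\le j<d$ with $\nu2^j\equiv q/2\pmod q$. At the position $l$ where $(\tau(k)^\top G)_l=2^j\mathsf{sk}_i(k)$, the factor equals $|\cos(\theta E_l/2)|$ or $|\sin(\theta E_l/2)|$, according to the parity of $\mathsf{sk}_i(k)$. These $n$ parities are independent and uniform. The left side of (8) therefore has mean at most $2\pi q\,2^{-(n-\log n)/2}$.

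There are $e^{O(\log^2n)}$ pairs $(T,k)$, so (7) and (8) hold w.o.p. by Markov's inequality. Let $\mathcal G$ be the intersection of all these conditions.

**Step 2: an integral formula.** Condition on $\mathcal H_k$ and omit $k$. For $1\le|T|\le\log n$, let $W_T$ be the conditional mean of $\chi_T(r)\,y(k+1)$. The probability of a pair $(r,\omega)$ is
$$2^{-m}\Pr(\omega)\sum_{\nu=0}^{q-1}\exp\big(2\pi\mathrm i\nu(\tau^\top Gr-hy-\omega)/q\big).$$
The term $\nu=0$ is the law under which $r$ is uniform and independent of $\omega$. By Fourier inversion and (8), the other terms change $\mathbb E[\chi_T1_{\{e=v\}}]$ by at most $e^{-n^{1/3}}$ for each integer $v$. Under both laws, $|e|\le n^3\sigma$ w.o.p. Up to a negligible error, we may thus use (5) and take $r$ to be uniform.

Under this law, the characteristic function of $e$ is
$$\Phi(\theta)=\psi(f\theta)\,e^{\mathrm i\theta\bar E}\prod_l\cos(\theta E_l/2).$$
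For $v\in\mathbb Z+\frac12$, the Dirichlet kernel gives $\operatorname{sgn}v=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin\theta v}{\sin(\theta/2)}d\theta$. Hence
$$W_T=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(\theta)\,e^{\mathrm i\theta y/2}}{\mathrm i\sin(\theta/2)}\prod_{l\in T}\Big(\mathrm i\tan\frac{\theta E_l}2\Big)d\theta+\mathrm{negl},$$
where the poles of the tangents cancel against the cosines in $\Phi$. By (7), the integral may be restricted to $|\theta|\le\theta_0$.

Substitute $v=\rho\theta$ and put $v_0=\rho\theta_0\ge n^{1/4}/4$. Define
$$t_l(v)=\frac{\tan(vE_l/2\rho)}{vE_l/2\rho},\qquad P_j(v)=(\mathrm iv)^j\prod_{l\in T_j}t_l(v),\qquad H(v)=e^{\mathrm ivy/2\rho}\frac{v/2\rho}{\sin(v/2\rho)}\prod_{l\in S}t_l(v),$$
with $t_l=1$ if $E_l=0$. Then
$$W_{S\cup T_j}=\frac1\pi\prod_{l\in S\cup T_j}\frac{E_l}{2\rho}\int_{-v_0}^{v_0}\Phi(v/\rho)P_j(v)(\mathrm iv)^{\ell-1}H(v)\,dv+\mathrm{negl}.\tag{9}$$

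**Step 3: cancellation.** Let $R=\rho/(\sigma\log n)$, so that $R\ge n^{1/3}$ and $R\ge2v_0$. On the complex disc $|v|\le R$, the function $H$ is analytic and bounded by an absolute constant, and $H(0)=1$. For $|v|\le v_0$, Cauchy's estimates give
$$(\mathrm iv)^{\ell-1}H(v)=\sum_{j'=0}^LH_{j'}(\mathrm iv)^{j'}+O\big((1+|v|)^{L+1}R^{-L}\big),\qquad H_{\ell-1}=1.\tag{10}$$

Consider the matrix
$$M_{jj'}=\int_{-v_0}^{v_0}\Phi(v/\rho)P_j(v)(\mathrm iv)^{j'}dv,\qquad0\le j,j'\le L.$$
It is real by conjugate symmetry. It depends on $E$, but not on $S$, $y$, or the key.

On the range of integration, $|vE_l/\rho|\le n^{-1/4}\log n$. Therefore $|\Phi(v/\rho)|\le e^{-v^2/2}$ and $t_l(v)=1+o(1)$. For each fixed $v$, we also have $\Phi(v/\rho)=e^{\mathrm i\vartheta v-v^2/2}+o(1)$, where $\vartheta=\bar E/\rho\in[-4,4]$. Dominated convergence gives, uniformly on $\mathcal G$,
$$M_{jj'}=\sqrt{2\pi}\,\Big(\frac{d}{d\vartheta}\Big)^{j+j'}e^{-\vartheta^2/2}+o(1).$$

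The limiting matrix is nonsingular for every $\vartheta$. Indeed, a nonzero null vector would give a nonzero polynomial of degree at most $L$ whose product with the Gaussian has a zero of order $L+1$. By compactness of $[-4,4]$, it follows that $\|M^{-1}\|=O(1)$.

Set
$$\kappa_{\ell,j}=\pi(2\rho)^\ell\,(M^{-1})_{\ell-1,j}\prod_{l\in T_j}\frac{2\rho}{E_l}.$$
By (9) and (10),
$$\sum_j\kappa_{\ell,j}W_{S\cup T_j}=\big(1+O(R^{-L})\big)\prod_{l\in S}E_l+\mathrm{negl}.$$
The error is $O(\sigma^2n^{-L/3}\log^2n)=o(n^{-p})$. Since $2\rho\le n\sigma$, each coefficient is $O(n^{p'-1})$. Rounding the coefficients to $n^{-p-1}\mathbb Z$ adds an error $O(n^{-p-1})$, which proves (6). ∎

## 5. Condition for Confidentiality

This section solves Problem 1 for polynomial moduli.

### 5.1 Main Result

We say that a property holds *for polynomial moduli* if, for some $\beta$, it holds at $(\alpha,\beta)$ for all sufficiently large $\alpha$.

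**Theorem 1.** *Fix any test system (4), with a static or dynamic key. The following are equivalent for polynomial moduli.*

1. *Circular security holds.*
2. *Every admissible control system is confidential.*
3. *The test system resists key recovery.*

*More precisely, let $\beta\ge1$ and $\alpha'\ge\beta+5$.*

*(a) Circular security at $(\alpha',\beta)$ implies that every admissible system is confidential at $(\alpha',\beta+3)$.*

*(b) There is an $\alpha_0$ such that, if the test system resists key recovery at $(\alpha,\beta)$ for some $\alpha\ge\alpha_0$, then circular security holds at $(\alpha',\beta+4)$.*

### 5.2 Proof of Theorem 1

The proof has three parts. First, an approximate bootstrapping key is shown to suffice for simulating the KDM oracle. Second, this simulation turns any KDM distinguisher into a key-recovery algorithm. Third, Lemma 1 is used to construct such a key from the traffic of the test system.

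#### 5.2.1 Simulation from a bootstrapping key

Call a matrix $M$ over $\mathbb Z_q$ with $m$ columns *regular* if $\|v^\top M\|_\infty\ge q/4$ for every $v\ne0$. The matrix $G$ is regular because $v^\top G$ has an entry $q/2$.

A uniform $A\in\mathbb Z_q^{n\times m}$ is regular with probability at least $1-q^n2^{-m}=1-1/q$. Indeed, the entries of $v^\top A$ are independent and uniform on a nontrivial subgroup, so each has absolute value below $q/4$ with probability at most $1/2$.

For $\eta\ge1$, a matrix $C$ is an *$\eta$-encryption* of a bit $\mathsf b$ if $\tau^\top C=\mathsf b\,\tau^\top G+E'$ with $\|E'\|_\infty\le\eta$. An *$\eta$-bootstrapping key* for $\mathsf{sk}$ consists of $\eta$-encryptions of its $nd$ bits and an $\eta$-encryption $Z_0$ of $0$ whose last $n$ rows are regular. No distribution is prescribed for the key or the errors.

The next lemma is a version of the Gaussian randomization in [16].

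**Lemma 2.** *Let $M$ be regular and let $E'$ be an integer row with $\|E'\|_\infty\le\eta$. Draw $\xi\sim\mathcal D(\sqrt{8m})^m$ and $\xi_0\sim\mathcal D(\sqrt8\,m\eta)$ independently. Then $M\xi$ is close to uniform. Given any value of $M\xi$, the variable $E'\xi+\xi_0$ is close to $\mathcal D(\sqrt{V(E')})$, where*
$$V(E')=8m\|E'\|^2+8m^2\eta^2\le16m^2\eta^2 .$$

*Proof.* Regularity implies that $M$ is surjective. It also implies that the dual of $\Lambda=\{\xi\in\mathbb Z^m:M\xi=0\}$ has no nonzero vector shorter than $1/4$. The smoothing bound [17, Lemma 3.2] then states that
$$\sum_{w\in\Lambda^*\setminus\{0\}}e^{-16\pi m\|w\|^2}\le2^{-m}.$$
By Poisson summation, a Gaussian function with covariance at least $4mI$ has the same sum over all real translates of $\Lambda$, up to a factor $1\pm2^{-m}$. This proves the first claim.

Completing the square, the weight of a pair with $E'\xi+\xi_0=v$ is $e^{-v^2/2V(E')}$ times a shifted Gaussian function of $\xi$. The inverse covariance of that function is
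$$\frac{I}{8m}+\frac{E'^\top E'}{8m^2\eta^2}\preceq\frac I{4m}.$$
Summing over a coset of $\Lambda$ proves the second claim. ∎

The same calculation in one dimension shows that the sum of independent samples of $\mathcal D(\sqrt{V_1})$ and $\mathcal D(\sqrt{V_2})$ is close to $\mathcal D(\sqrt{V_1+V_2})$ when $V_1,V_2\ge8m$. Moreover, $\xi$ can be sampled efficiently, up to negligible error, given any prescribed value of $G\xi$ [18].

The following construction is the homomorphic evaluation of a branching program [19–21].

**Lemma 3.** *Let $C_1,\dots,C_N$ be $\eta$-encryptions of bits $\mathsf b_1,\dots,\mathsf b_N$, with errors $E^{(i)}$. Let $w_0,\dots,w_N$ be integers, and let $Q:\mathbb Z\to\mathbb Z_q$ be efficiently computable. Assume that $N$, $\eta$, and the $|w_i|$ are polynomially bounded. Then one can efficiently compute a ciphertext with phase*
$$Q\Big(w_0+\sum_iw_i\mathsf b_i\Big)+\epsilon,$$
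*where $\epsilon$ is close to $\mathcal D\big(\sqrt{\sum_iV(E^{(i)})}\big)$. In particular, $|\epsilon|\le4m\eta\sqrt{Nn}$ w.o.p.*

*Proof.* Define ciphertexts $c_i[v]$ for $|v|\le|w_0|+\dots+|w_i|$ by
$$c_N[v]=(Q(v),0),\qquad c_{i-1}[v]=c_i[v]+C_i\xi+(\xi_0,0).$$
Each $(\xi,\xi_0)$ is drawn afresh as in Lemma 2, conditioned on $G\xi=c_i[v+w_i]-c_i[v]$. Then
$$\varphi(c_{i-1}[v])=\varphi(c_i[v+w_i\mathsf b_i])+E^{(i)}\xi+\xi_0 .$$
The output $c_0[w_0]$ collects one error term at each level. Lemma 2 applies to each term conditionally on the levels computed before it. ∎

We call this operation a *lookup*.

**Lemma 4.** *Assume $q\ge n^3\eta$ and $\sigma\ge n^2\eta$. Given any $\eta$-bootstrapping key for any $\mathsf{sk}$, and a circuit $\Gamma$, one can efficiently sample a ciphertext close to $\mathsf{Enc}_v(\Gamma(\mathsf{sk}))$.*

*Proof.* Modulo $q$, the phase of a given ciphertext $c$ is an affine function of the key bits, with known coefficients in $[0,q)$. A lookup therefore converts $c$ into a ciphertext with phase $Q(\varphi(c))+\epsilon$, for any $Q:\mathbb Z_q\to\mathbb Z_q$. Here $|\epsilon|<q/16$ w.o.p., and $\epsilon$ is close to $\mathcal D(\sqrt{V_1})$, where $V_1=\sum_iV(E^{(i)})$ depends on neither $c$ nor $Q$.

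Represent a bit $\mathsf b$ by a phase at distance less than $q/16$ from $\mathsf bq/4$. Lookups provide the key bits in this form, and a lookup on the sum of two such ciphertexts computes their NAND. Thus any circuit can be evaluated on $\mathsf{sk}$.

Put $V=dV_1+V(\tau^\top Z_0)$. Then $V=O(n^3d^4\eta^2)\le\sigma^2/2$. Evaluate the circuit that computes $V$, samples $\zeta_0\sim\mathcal D(\sqrt{\sigma^2-V})$ up to negligible error, and outputs the $d$ bits of $\Gamma(\mathsf{sk})+\zeta_0$. The bootstrapping key and fresh coins are built into this circuit, so it can compute $V$ from its input $\mathsf{sk}$.

For $l=0,\dots,d-1$, apply to output bit $l$ a lookup with values $0$ and $2^l$. Add the $d$ results and $Z_0\xi+(\xi_0,0)$, with $(\xi,\xi_0)$ as in Lemma 2. Up to negligible distance, the last term makes the component $a$ uniform and independent of the error. The error is the sum of $\zeta_0$ and $d+1$ Gaussians whose squared parameters total $V$. These terms are close to independent, so the error is close to $\mathcal D(\sigma)$. ∎

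#### 5.2.2 Key recovery and key-dependent messages

Search-to-decision reductions for circular LWE are studied in [13]. We need a version that works for every bootstrapping key, whatever its distribution.

**Lemma 5.** *Assume $q\ge n^3\eta$ and $\sigma\ge n^2\eta$, and suppose that KDM security fails for these parameters. Then there is an efficient algorithm that, for infinitely many $n$, recovers every $\mathsf{sk}$ w.o.p. from every $\eta$-bootstrapping key for it.*

*Proof.* Take a distinguisher with advantage at least $n^{-p}$ for infinitely many $n$. To find the key bit $\mathsf b_i$, draw a uniform $\zeta\in\mathbb Z_q^n$ and run the distinguisher. Answer a query $\Gamma$ by applying Lemma 4 to
$$\mathsf{sk}\mapsto\Gamma(\mathsf{sk}+\zeta)+\mathsf b_i\,\mu,$$
with a fresh uniform $\mu\in\mathbb Z_q$, and then applying (2).

If $\mathsf b_i=0$, the answers are close to those of the real oracle with the uniform key $\mathsf{sk}+\zeta$. If $\mathsf b_i=1$, they are close to uniform. Estimate the acceptance probability from $n^{2p+1}$ runs with independent $\zeta$, and estimate it in the same way for uniform answers. By Hoeffding's inequality, w.o.p. the estimates differ by more than $n^{-p}/2$ exactly when $\mathsf b_i=0$. ∎

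**Lemma 6.** *KDM security implies both circular security and the confidentiality of every admissible system, with the same parameters.*

*Proof.* The columns of $\mathsf{Enc}_G(\mu)$ are independent, and column $l$ is distributed as $\mathsf{Enc}_v(\mu(\tau^\top G)_l)$. The KDM oracle can thus produce $\mathsf{Enc}_G$ of any efficient function of the key. This gives circular security.

For an admissible system, sample the coins of the plant side and the vectors $s(k)$. Each plaintext is then computed from $\mathsf{sk}(0)$ by a polynomial-size circuit, which contains the ciphertexts returned by the server so far. Query this circuit and shift the answer to $\mathsf{sk}(k)$ by (2). The real oracle reproduces the real interaction, and the other oracle gives uniform ciphertexts. ∎

#### 5.2.3 Bootstrapping key from communication signals

The next lemma uses no hardness assumption.

**Lemma 7.** *Let $\beta\ge1$, $\alpha'\ge\beta+5$, $d'=\lceil\alpha'\log n\rceil$, and $q'=2^{d'}$. There is an $\alpha_0$ such that the following holds for the test system at $(\alpha,\beta)$ whenever $\alpha\ge\alpha_0$. With inverse-polynomial probability, an efficient server that follows the protocol outputs an $n^2\sigma$-bootstrapping key modulo $q'$ for*
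$$z=(E_1,\dots,E_n)\bmod q',$$
*and $\mathsf{sk}(0)$ is efficiently computable from $z$ and $Z$.*

*Proof.* The server records $r(k)$ and then shifts $c_x(k)$ to the key $\mathsf{sk}(0)$. All phases below refer to this key. Write $c\approx_\varepsilon v$ if $|\varphi(c)-v|\le\varepsilon q$ modulo $q$. Overwhelmingly likely events, such as $|\omega(k)|\le n\sigma$ for all $k$, are assumed throughout.

**Step 1: two short keys.** Let $I=\{1,\dots,n\}$ and $J=\{n+1,\dots,2n\}$. The square blocks $A_I$ and $A_J$ are both invertible modulo $q$ with probability at least $\prod_{j\ge1}(1-2^{-j})^2>1/16$. The matrix $A$ is independent of $E$, the keys, and all $c_x(k)$. Assume that both blocks are invertible and that $\mathcal G$ holds.

As in [11], $\mathsf{sk}(0)^\top=(E_I-B_I)A_I^{-1}$. For $c=(b,a)$, define
$$U(c)=(v_0,v)=(b-B_IA_I^{-1}a,\ A_I^{-1}a),$$
with entries in $[0,q)$. Then
$$\varphi(c)\equiv v_0+\sum_{j\in I}v_jE_j\pmod q.\tag{11}$$
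The same construction applies to $J$. Since $\|E\|_\infty<q'/2$, the vector $z$ determines $E_I$ and hence $\mathsf{sk}(0)$.

**Step 2: constants.** Apply Lemma 1 with $p_1=1$ and $\ell=1$, and put $N_1=n^{2p_1'+1}$. By (6) and Azuma's inequality, w.o.p.,
$$E_i=\Big\lceil\frac1{N_1}\sum_{k<N_1}g_{\{i\}}(r(k))\,y(k+1)\Big\rfloor\qquad(i\in I).\tag{12}$$

Choose an integer $p_2$ such that $\delta=n^{-p_2}\le(n^6\sigma^2N_1q')^{-1}$. Apply Lemma 1 with $p_2$ and $\ell=2$, and put $N_2=n^{2(p_2+p_2')+1}$. In the same way, w.o.p.,
$$\Big|\frac1{N_2}\sum_{k<N_2}g_{\{i,j\}}(r(k))\,y(k+1)-E_iE_j\Big|\le2\delta\qquad(i\in J,\ j\in I).\tag{13}$$

None of these exponents depends on $\alpha$. Since $h=\lfloor\sqrt q\rfloor$, we can choose $\alpha_0\ge\max\{2\beta+6,\,2\alpha'\}$ so that, for $\alpha\ge\alpha_0$,
$$n^{p_2'+1}\sigma/h+N_2h/q\le\delta.\tag{14}$$

The functions in (12) and (13) are specified by a constant number of coefficients $\kappa_{\ell,j}$, each from a set of polynomial size. The server guesses them and is correct with inverse-polynomial probability.

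**Step 3: multiplication by $E_j$.** For $v\in[0,q)$, $i\in J$, and $j\in I$, define
$$K_{ij}(v)=\sum_{k<N_2}\Big\lceil\frac{v\,g_{\{i,j\}}(r(k))}{N_2h}\Big\rfloor c_x(k+1).$$
Recall that $c_x(k+1)$ has phase $hy(k+1)+\omega(k+1)$. The rounding contributes at most $N_2h$ to the phase of $K_{ij}(v)$, and the noise contributes at most $qn^{p_2'+1}\sigma/h$. By (13) and (14), $K_{ij}(v)\approx_{3\delta}vE_iE_j$.

Given any $c$, write $\varphi(c)\equiv v_0+\sum_{i\in J}v_iE_i$ using the version of (11) for $J$. For $j\in I$, define
$$\mathsf{Mult}_j(c)=v_0Z_j+\sum_{i\in J}K_{ij}(v_i),$$
where $Z_j$ is column $j$ of $Z$ and has phase $E_j$. Then $\mathsf{Mult}_j(c)\approx_{3n\delta}E_j\varphi(c)$. Since $\sigma\log n+3n\le n\sigma$,
$$c\approx_\varepsilon v\ \text{ and }\ \varepsilon\ge\delta\quad\Longrightarrow\quad\mathsf{Mult}_j(c)\approx_{n\sigma\varepsilon}E_jv.\tag{15}$$

**Step 4: matrix encryptions of the signs.** Let $\mathsf y_k=(y(k+1)+1)/2\in\{0,1\}$. For $v\in[0,q)$, (14) gives
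$$X_k(v):=\lceil v/2h\rfloor\,c_x(k+1)+(\lceil v/2\rfloor,0)\ \approx_\delta\ v\,\mathsf y_k .$$
For a column $G_l$ of $G$, let $(v_0,v)=U(G_l)$. By (11) and (15),
$$X_k(v_0)+\sum_{j\in I}\mathsf{Mult}_j(X_k(v_j))\ \approx_{2n^2\sigma\delta}\ \mathsf y_k(\tau^\top G)_l .$$
These $m$ vectors form a $2n^2\sigma\delta q$-encryption of $\mathsf y_k$.

By (12), $E_i$ is a known function of $\sum_{k<N_1}n^2g_{\{i\}}(r(k))\,\mathsf y_k$. The weights in this sum are known integers of polynomial size. For any efficiently computable $Q$, Lemma 3 therefore yields a ciphertext
$$Y_i(Q)\approx_{n^5\sigma N_1\delta}Q(E_i).$$
By (15) and the choice of $\delta$,
$$Y_i(Q)\approx_{1/q'}Q(E_i),\qquad\mathsf{Mult}_j(Y_i(Q))\approx_{1/q'}E_jQ(E_i)\qquad(i,j\in I).\tag{16}$$

**Step 5: change of modulus.** Following [22], consider the map $c\mapsto\lfloor(q'/q)U(c)\rfloor$. If $c\approx_{1/q'}(q/q')\mu$, then (11) shows that the image has phase $\mu$ modulo $q'$ under the key $z$, with error at most $2+\|E_I\|_1\le n^2\sigma$.

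Each bit of $z$ is a function $\mathsf b(E_i)$ of one entry. Its matrix encryption modulo $q'$ requires the phases $2^l\mathsf b(E_i)$ and $2^l\mathsf b(E_i)E_j$, for $l<d'$ and $j\in I$. They are obtained by applying the above map to (16) with $Q=(q/q')2^l\mathsf b$.

Finally, apply the map to $(n+1)d'$ columns of $Z$ outside $I\cup J$. Enough such columns exist, and their phases are at most $\sigma\log n\le q/q'$. The last $n$ rows of the result are uniform modulo $q'$, given $A_I$, $A_J$, $E$, the keys, and all $c_x(k)$. They are therefore regular with probability at least $1-1/q'$. This matrix serves as $Z_0$. ∎

We now combine the lemmas. A candidate key can be checked against $Z=\mathsf{Enc}_G(0)$ by testing $\|\tau^\top Z\|_\infty\le n\sigma$. The true key passes w.o.p. If $Z$ is uniform and $q\ge n^2\sigma$, the probability that any key passes is at most $q^n(3/n)^m$, which is negligible.

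*Part (a).* A real circular-security challenge at $(\alpha',\beta)$ is an $n^{\beta+1}$-bootstrapping key with probability $1-o(1)$. If KDM security failed at $(\alpha',\beta+3)$, Lemma 5 would recover its key, and the above test would distinguish the challenge from uniform. Hence KDM security holds at $(\alpha',\beta+3)$, and Lemma 6 gives (a).

*Part (b).* Suppose that KDM security fails at $(\alpha',\beta+4)$. Apply Lemma 5, with $\eta=n^{\beta+2}$, to the output of Lemma 7. This recovers $z$, and then $\mathsf{sk}(0)$, with inverse-polynomial probability for infinitely many $n$. Resistance to key recovery thus implies KDM security at $(\alpha',\beta+4)$, and Lemma 6 gives (b).

Parts (a) and (b) give $1\Rightarrow2$ and $3\Rightarrow1$. A server that recovers the key of the test system can apply the above test to $Z=C_F(0)+fG$ and so violate confidentiality. This gives $2\Rightarrow3$ and proves Theorem 1. ∎

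**Remark 1.** The dependence on circular security in the test system comes from the state-dependent gain. Let $\lambda$ be an integer, $\gamma_0=1$, and $\gamma_1$ a constant integer. Express all ciphertexts under $\mathsf{sk}(0)$, and let $c^0(k)$ be fresh samples of $\mathsf{Enc}_v(0)$. The traffic is then generated exactly by
$$c_x(0)=c^0(0)+(\gamma_1,0),\qquad c_x(k+1)=c^0(k+1)+\lambda\big(c_x(k)-c^0(k)\big)+c_u(k).$$
It is uniform when the $c^0(k)$ are uniform, so LWE implies confidentiality. However, this system has $x(k+1)=e(k)/\gamma_1$ in the absence of overflow, and it does not converge.

**Remark 2.** Theorem 1 is not an attack, since no attack on circular security is known for this scheme. Nor does it say that every individual system requires circular security, as Remark 1 shows. The modulus and horizon in Lemma 7 are polynomials of high degree, so the theorem gives no security estimate for a particular parameter set. It does not cover Ring-LWE or a server that observes the plant.

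## 6. Key Update without Circular Security

The update of [6] does not affect Theorem 1, because the server can undo it and because $E$ is retained. This section changes both features. The design combines the independent keys of leveled homomorphic encryption [12] with the reuse of one matrix for many keys [23]. A modified update against the server was studied for another cryptosystem in [24].

In (3), let the encrypting and decrypting devices use an independent uniform key $\mathsf{sk}(k)$ at each step, and let them store the matrices $A_j$ in place of the server. At step $k$, they draw fresh noise rows $E_j(k)$ and compute
$$B_j(k)=-\mathsf{sk}(k)^\top A_j+E_j(k).$$
For $k\ge1$, the server receives $B_j(k)-B_j(k-1)$ instead of a key difference, and adds it to the first row of $C_{F_j}$. Consequently,
$$C_{F_j}(k)=\check F_jG+\begin{bmatrix}B_j(k)\\A_j\end{bmatrix}.\tag{17}$$
The update does not use $F$. It costs $n_pm$ transmitted residues per step.

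**Theorem 2.** *Assume LWE at $(\alpha,\beta)$. With the update (17), the state-feedback system (3) is confidential at $(\alpha,\beta)$ for every efficient plant side, including every efficient law for $\gamma_1(k)$. The update rows are counted among the ciphertexts.*

*Proof.* For a fixed gain, the messages received by the server are in bijection with the $A_j$, $B_j(k)$, and $c_{x_j}(k)$. Let $\mathsf H_k$ be the interaction in which the rows $B_j$ and the state ciphertexts are real before step $k$ and uniform from step $k$ onward. Then $\mathsf H_0$ is uniform, and the last hybrid is real.

Take $n_p(m+1)$ samples that are either encryptions of zero or uniform. Use the $a$-components of the first $n_pm$ samples as the columns of the $A_j$. Run the steps before $k$ with keys chosen by the reduction. This determines the encoded state $\check x(k)$.

At step $k$, use the corresponding $b$-components as the $B_j(k)$, and add $(\check x_j(k),0)$ to the remaining samples. At later steps, send uniform messages. No decryption under the challenge key is needed, because those messages do not depend on the plant.

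The result is $\mathsf H_{k+1}$ or $\mathsf H_k$, according to the type of the samples. Choosing $k$ uniformly loses only a factor equal to the horizon. ∎

The decryption error under (17) is $\sum_j\big(\check F_j\omega_j(k)+E_j(k)G^{-1}(c_{x_j}(k))\big)$, which is the expression bounded in [6, Lemma 2]. The stability and overflow analysis of [6], with its convention of neglecting Gaussian tails, is therefore unaffected.

## 7. Conclusion

This study determined the assumption needed for ciphertext-only confidentiality of LWE-based control systems whose decryption errors reach the plant. For polynomial moduli, and up to polynomial changes of parameters, circular security is sufficient for all admissible systems and necessary for a single scalar system with a state-dependent gain. For state feedback, renewing both the key and the noise reduces the assumption to LWE.

Open questions include a reduction efficient enough for practical parameters, an extension to Ring-LWE, and a classification of the individual systems for which LWE suffices.
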